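# Decentralized constrained nonlinear estimation over noisy links: local convergence without monotonicity in a region independent of the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected consensus+innovations algorithm with noisy links, for which Wang and Guo proved convergence under a monotonicity condition and a combined persistence of excitation condition. We show that neither is needed near the true parameter. Suppose that the measurement functions are continuously differentiable and subanalytic (real analytic, for instance), and that the parameter is an isolated solution of the noise-free measurement equations. Then there is a ball around the parameter, independent of the network, such that almost every run that visits it infinitely often converges. This holds on all uniformly jointly strongly connected digraphs with bounded weights, even if they are unbalanced and the information matrix is singular. If the constraint set is small and the parameter is not too close to its boundary, convergence holds almost surely and in mean square from every initial value. The proof constructs a locally strongly convex function whose gradient is tangent to a Lipschitz stratification. The result fails for general $C^\infty$ measurement functions. For constraint sets of any size, we also prove convergence under monotonicity and the windowed excitation condition left open by Wang and Guo.

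*Keywords:* Decentralized nonlinear estimation; Unbalanced graph; Communication noise; Convex Lyapunov function; Lipschitz stratification

## 1. Introduction

In source localization, power system monitoring and similar tasks, a parameter must be estimated by agents none of which can determine it alone. In a consensus+innovations algorithm, each agent averages its neighbours' estimates and corrects the result with its own measurement. Kar et al. [6] treated separably estimable nonlinear models with imperfect communication. Sahu et al. [16] added a convex constraint and proved consistency on a fixed undirected graph under aggregate strong monotonicity. Meng and Li [10] handled a fixed unbalanced digraph under quadratic gradient growth. Wang et al. [21] gave excitation conditions for linear measurements on random digraphs. Wang and Guo [20] extended this approach to nonlinear measurements over noisy unbalanced digraphs, using a monotonicity condition and a combined persistence of excitation (**CPE**) condition. More recent work on noisy links concerns linear measurements in continuous time [4], heavy-tailed noise [1] and strongly convex costs on digraphs [22]. Related results cover paracontractions on switching digraphs [5] and gradient methods for nonconvex costs [18].

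The hypotheses of [10,16,20] are, however, much stronger than identifiability. They force the information matrix to be nonsingular, and the CPE condition also restricts the link weights. Linearization does not remove these restrictions: it needs nonsingular information, and the region of convergence it yields shrinks as the links become weaker or less balanced. The least-squares cost is of no help either, since it need not decrease on an unbalanced switching digraph. We keep the algorithm of [20] unchanged and make the following contributions.

- For $C^1$ subanalytic measurement functions, we replace both conditions of [20] by local identifiability and uniform joint connectivity. The conclusion is local, but its region does not depend on the topology, the weights, the switching, the gains, the noise level or the number of agents using each sensor.
- We prove that any finite family of such sensors has a common strongly convex Lyapunov function near the parameter. No rank or transversality condition is used. To our knowledge this is new even for polynomials.
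- For constraint sets of any size, we keep monotonicity and prove convergence under the windowed condition proposed in [20, Remark 9]. This contains [20, Theorem 3.1].

Several ideas come from elsewhere. The compatibility of convex functions with averaging is classical (see, e.g., [19]), and the treatment of noise on windows follows Kushner and Clark [9]. Lipschitz stratifications are due to Mostowski [11] and Parusiński [13]. Approximation by planes at every scale goes back to Reifenberg [14]. Kirchheim et al. [7] used Whitney extension to make a gradient tangent to finitely many affine subspaces.

Section 2 describes the model. Sections 3 and 4 state the results for fixed and time-varying graphs, and Section 5 proves them. Section 6 shows that the restrictions cannot simply be dropped, and Section 7 concludes.

## 2. Problem formulation

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball. The unknown parameter is $\theta\in\mathbb R^n$.

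**Assumption 1.** The set $\Theta$ is closed and convex, and $\theta\in\operatorname{int}\Theta$.

The agents are $\mathcal V=\{1,\dots,N\}$. The link from $j$ to $i$ has weight $a_{ij}(k)\ge0$ at time $k$, with $a_{ii}(k)=0$. The Laplacian is given by $(\mathcal L(k)u)_i=\sum_ja_{ij}(k)(u_i-u_j)$, and $\widehat{\mathcal L}(k)$ is its symmetric part. Agent $i$ measures

$$z_i(k)=f_i(\theta)+v_i(k).\tag{1}$$

Here $f_i:\mathcal U\to\mathbb R^{m_i}$ is $C^1$ on an open set $\mathcal U\supset\Theta$, and $H_{i,x}$ is its Jacobian at $x$. The functions and $\mathcal U$ stay fixed when $\Theta$ varies. Put

$$r_i(x)=f_i(x)-f_i(\theta),\qquad g_i(x)=H_{i,x}^Tr_i(x).$$

**Assumption 2.** The graph of each $f_i$ over some closed ball centred at $\theta$ is subanalytic.

**Assumption 3.** The point $\theta$ is an isolated common zero of $r_1,\dots,r_N$.

**Remark 1.** A set is subanalytic if it is locally a projection of a bounded semianalytic set [2]. Assumption 2 holds for real analytic functions and for semialgebraic functions such as splines. Assumption 3 allows the information matrix $\sum_iH_{i,\theta}^TH_{i,\theta}$ to be singular.

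Agent $i$ receives $x_j(k)+w_{ji}(k)$ from agent $j$. Starting from deterministic $x_i(0)\in\Theta$, the algorithm of [20] is

$$x_i(k+1)=\mathcal P_\Theta\Big[x_i(k)+c(k)\sum_ja_{ij}(k)\big(x_j(k)+w_{ji}(k)-x_i(k)\big)+c(k)H_{i,x_i(k)}^T\big(z_i(k)-f_i(x_i(k))\big)\Big],\tag{2}$$

where $\mathcal P_\Theta$ is the projection onto $\Theta$. Let $v(k)$ and $w(k)$ be the stacked noises.

**Assumption 4.** The noises are martingale differences for a filtration $\mathcal F(k)$, and
$$\sup_k\mathbb E\big[\|v(k)\|^2+\|w(k)\|^2\,\big|\,\mathcal F(k-1)\big]<\infty\quad\text{a.s.}$$

**Assumption 5.** The gains are deterministic and positive, with $\sum c(k)=\infty$ and $\sum c^2(k)<\infty$.

## 3. Case of fixed graph

Theorem 3.1 of [20] requires symmetric matrices $W_i$ such that, with $\mathcal W=\operatorname{diag}(W_1,\dots,W_N)$,

$$\lambda_{\min}[\widehat{\mathcal L}\otimes I_n+\mathcal W]>0,\tag{3}$$

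$$(x-y)^TW_i(x-y)\le(x-y)^TH_{i,x}^T[f_i(x)-f_i(y)],\qquad x,y\in\Theta.\tag{4}$$

Our first theorem uses neither. All proofs are in Section 5.

**Theorem 3.1.** *Under Assumptions 2 and 3 there are $\rho_0\in(0,1)$ and $0<C_0\le\frac12\log(1/\rho_0)$, depending only on $\theta$ and the set $\{f_1,\dots,f_N\}$, with the following property. Let Assumptions 1, 4 and 5 hold, let $0<\rho\le\rho_0$, and suppose that*

$$B\big(\theta,\,C_0\rho/\log(1/\rho)\big)\subset\Theta.\tag{5}$$

*Then the following hold on every strongly connected weighted digraph.*

*(a) All estimates converge to $\theta$ almost surely on the event $\{\liminf_k\max_i\|x_i(k)-\theta\|\le\rho\}$.*

*(b) If $\Theta\subset B(\theta,\rho)$, all estimates converge to $\theta$ almost surely and in mean square, from every initial value.*

**Remark 2.** For a given $\Theta$, condition (5) holds for all small $\rho$, so (a) applies to every constraint set. Assumption 3 is necessary: otherwise there are common zeros arbitrarily near $\theta$, and a noise-free run started at one of them never moves. The radius $\rho_0$ is not explicit.

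The theorem rests on a substitute for (4) that holds automatically.

**Proposition 3.1.** *Under Assumption 2 there are $R,C_1>0$ and $V\in C^1(\mathbb R^n)$ with $V(\theta)=0$ and $\nabla V(\theta)=0$ such that, for $x,y\in B(\theta,R)$ and $i\in\mathcal V$,*

$$V(y)\ge V(x)+\langle\nabla V(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{6}$$

$$\langle\nabla V(x),g_i(x)\rangle\ge\|r_i(x)\|^2,\tag{7}$$

$$\Big\|\nabla V(x)-(x-\theta)\log\frac1{\|x-\theta\|}\Big\|\le C_1\|x-\theta\|\qquad(x\ne\theta).\tag{8}$$

**Example 1.** Let $n\ge2$ and take two range sensors $f_i(x)=\|x-p_i\|$, with $\theta$ in the open segment between the anchors $p_1,p_2\notin\Theta$. By the equality case of the triangle inequality, $\theta$ is the only common zero. Thus Theorem 3.1 applies.

On the other hand, letting $y\to x=\theta$ in (4) gives $W_i\preceq H_{i,\theta}^TH_{i,\theta}$. Testing on $\mathbf 1\otimes u$ with $u\perp p_1-p_2$ then gives $\lambda_{\min}[\widehat{\mathcal L}\otimes I_n+\mathcal W]\le0$. So the conditions of [20] fail for every graph and every $\Theta$, however small.

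**Remark 3.** Imbalance alone can also defeat (3). Take $f_i(x)=\sin x_i$ on $\mathbb R^2$, as in [20, Example 1], but with $a_{12}=1$ and $a_{21}=0.1$. Then (4) gives $(W_1)_{11}\le1$ and $(W_2)_{11}\le0$. The matrix in (3) therefore has a principal submatrix dominated by $\left(\begin{smallmatrix}2&-0.55\\-0.55&0.1\end{smallmatrix}\right)$, whose determinant is negative. A suitable $\mathcal W$ thus need not exist, which answers the closing question of [20] in the negative.

## 4. Case of time-varying graphs

We now allow the graph to switch, possibly in response to past data. Put $t(k)=\sum_{l<k}c(l)$.

**Assumption 6.** The weights $a_{ij}(k)$ are $\mathcal F(k-1)$-measurable. There are constants $\bar a,\tau,\mu>0$ such that, almost surely, $a_{ij}(k)\le\bar a$ and

$$\sum_{k=k_0}^{k_1-1}c(k)\sum_{i\notin S,\,j\in S}a_{ij}(k)\ge\mu\tag{9}$$

whenever $t(k_1)-t(k_0)\ge\tau$ and $\emptyset\ne S\subsetneq\mathcal V$.

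**Theorem 4.1.** *Let Assumptions 1–6 hold, let $\rho_0,C_0$ be as in Theorem 3.1, and let $0<\rho\le\rho_0$ satisfy (5). Then (a) and (b) of Theorem 3.1 hold. Moreover:*

*(c) Given $\alpha,\sigma>0$, there is $\delta>0$, which may depend on $N,\bar a,\tau,\mu$, with the following property. If all $x_i(0)\in B(\theta,\rho)$, the supremum in Assumption 4 is at most $\sigma^2$, and $\sum c^2(k)\le\delta$, then all estimates converge to $\theta$ with probability at least $1-\alpha$.*

**Remark 4.** Condition (9) holds if $c(k)$ is nonincreasing, the nonzero weights are bounded away from zero, and for some $h$ any $h$ consecutive graphs have a strongly connected union. Every individual graph may be disconnected, which the JCPE condition of [20, Theorem 4.1] does not allow when no component is observable.

For large $\Theta$, some global hypothesis is unavoidable (see Section 6). The next theorem keeps (4) and weakens (3).

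**Theorem 4.2.** *Let Assumptions 1, 4 and 5 hold, with $\sup_k\mathbb E[\|v(k)\|^2+\|w(k)\|^2]<\infty$. Suppose that the weights are deterministic and bounded, the Jacobians are bounded on $\Theta$, and (4) holds for $y=\theta$. For an integer $h\ge1$ put*
$$\lambda_m=\lambda_{\min}\Big[\sum_{k=mh}^{(m+1)h-1}c(k)\big(\widehat{\mathcal L}(k)\otimes I_n+\mathcal W\big)\Big].$$
*If*

$$\sum_m\lambda_m=\infty\qquad\text{and}\qquad\inf_{m\le m'}\sum_{l=m}^{m'}\lambda_l>-\infty,\tag{10}$$

*then all estimates converge to $\theta$ almost surely and in mean square.*

**Remark 5.** A fixed graph and $h=1$ give [20, Theorem 3.1]. The condition left open in [20, Remark 9] is $\lambda_m\ge\text{const}\cdot c(mh)>0$ with $\sum_mc(mh)=\infty$, and it implies (10). For $h=1$, the first part of (10) is the JCPE condition. We make no claim when the second part fails.

## 5. Proofs of the results

We use four known results. Bounded subanalytic sets are closed under finite unions, intersections, differences, products, closures and polynomial images [2,3].

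**Lemma 5.1** ([2,3,8]). *Let $A\subset\mathbb R^p$ be nonempty, bounded and subanalytic.*

*(i) The closure $\bar A$ is the image of a compact real analytic manifold under an analytic map $\varphi$. The map can be chosen so that, in suitable coordinates near each point, every component of $\varphi$ is identically zero or a monomial times a nonvanishing analytic function.*

*(ii) The closure of $\bar A\setminus A$ has smaller dimension than $A$. The number of connected components of $A\cap L$ is bounded uniformly over affine subspaces $L$.*

*(iii) There are a constant $C$ and a finite partition of $A$ such that any two points $x,y$ of one piece are joined within that piece by a path of length at most $C\|x-y\|$.*

**Lemma 5.2** (Lipschitz stratification [13]; see also [12]). *Let $X\subset\mathbb R^{n+1}$ be a finite union of compact subanalytic sets $Z_i$ of dimension at most $n$, with $0\in X$. There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$, with $0\in X^0$, and a constant $C$ with the following properties.*

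*(i) Each $X^a\setminus X^{a-1}$ is empty or a $C^2$ submanifold of dimension $a$. Each $Z_i$ is a union of connected components of these manifolds, called strata.*

*(ii) Let $T_x$ be the tangent space of the stratum through $x$, and call a vector field tangent if its value at each $x$ lies in $T_x$. If $a\ge1$ and $X^{a-1}\subset E\subset X^a$, every $L$-Lipschitz tangent field on $E$ extends to a $CL$-Lipschitz tangent field on $X$.*

**Lemma 5.3** (Whitney extension [17, Ch. VI]). *Let $E\subset\mathbb R^p$ be compact, and let $q:E\to\mathbb R^p$ be Lipschitz with $|\langle q(x),y-x\rangle|\le C\|y-x\|^2$ on $E$. Then there is $U\in C^1(\mathbb R^p)$ with Lipschitz gradient such that $U=0$ and $\nabla U=q$ on $E$.*

**Lemma 5.4** ([15]). *Let nonnegative adapted sequences satisfy $\mathbb E[U_{m+1}\mid\mathcal F_m]\le(1+\alpha_m)U_m-\beta_m+\gamma_m$, with $\sum(\alpha_m+\gamma_m)<\infty$ a.s. Then, almost surely, $U_m$ converges and $\sum\beta_m<\infty$.*

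In the next two lemmas, $X$ is as in Lemma 5.2 and $\operatorname{diam}X\le1$. Put $X^{n+1}=\mathbb R^{n+1}$, and $T_x=\mathbb R^{n+1}$ for $x\notin X$. Let $P_x$ be the orthogonal projection onto $T_x$, and put

$$P_x^\perp=I-P_x,\qquad d_a(x)=\operatorname{dist}(x,X^a)\quad(a\ge0),\qquad d_{-1}=1.$$

For a number or vector $u$, let $\ell(u)=u\log(1/\|u\|)$, with $\ell(0)=0$. The constants $C$ and those in $O(\cdot)$ never depend on the points or scales considered.

Let $1\le a\le n$ and $y\in X^a\setminus X^{a-1}$. Apply Lemma 5.2(ii) on $X^{a-1}\cup\{y\}$ to a field that vanishes on $X^{a-1}$. This gives:

**(L)** *Every $e\in T_y$ is the value at $y$ of a tangent field on $X$ with Lipschitz constant at most $C\|e\|/d_{a-1}(y)$.*

Consequently, for every $z$,

$$\|P_z^\perp P_y\|\le C\|z-y\|/d_{a-1}(y).\tag{11}$$

If $\dim T_z=a$, the left side equals $\|P_z-P_y\|$.

**Lemma 5.5.** *For every $K$ there is $C$ such that any $z_1,\dots,z_K\in X$ admit vectors $p(z_l)\in T_{z_l}$ with*
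$$\|p(z_l)-p(z_m)-\ell(z_l-z_m)\|\le C\|z_l-z_m\|\quad\text{for all }l,m.$$

**Proof.** We first claim that for every bounded subanalytic $A$ there is $C$ such that each $u\in A$ lies on a $C^1$ curve $\gamma$ in $A$ with $\gamma(0)=u$ and
$$|\gamma_m'(0)-\ell(u_m)|\le C|u_m|\quad\text{for every coordinate }m.$$

Take $\varphi$ from Lemma 5.1(i). By compactness, finitely many bounded charts suffice, in which each nonzero component is $\varphi_m(y)=y^\alpha b(y)$ with $\log|b|$ and its gradient bounded. Write $u=\varphi(y)$ and put
$$\gamma(t)=\varphi\big(y_1+t\ell(y_1),\,y_2+t\ell(y_2),\dots\big).$$
If $u_m=0$, then $\gamma_m\equiv0$. Otherwise
$$\gamma_m'(0)/u_m=\sum_{\alpha_j>0}\alpha_j\log(1/|y_j|)+O(1)=\log(1/|u_m|)+O(1).$$
The curve lies in $\bar A$. It lies in $A$ for small $t$ unless $u$ belongs to the closure of $\bar A\setminus A$. These exceptional points form a subanalytic set of smaller dimension, so the claim follows by induction on $\dim A$.

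Now apply the claim to the set of tuples $\big((z_l)_l,(z_l-z_m)_{l,m}\big)$ with each $z_l$ in a prescribed stratum. There are finitely many such sets. Let $p(z_l)$ be the velocity of $z_l$ along the curve. If $h$ is a coordinate of a vector $u$, then $|\ell(h)-h\log(1/\|u\|)|\le\|u\|$. This gives the stated bound. □

The following lemma is the main step.

**Lemma 5.6.** *There is $\Psi\in C^1(\mathbb R^{n+1})$ with $\nabla\Psi(x)\in T_x$ for all $x$, such that the following hold whenever $\|x\|\le1$ and $0<\delta=\|x'-x\|\le1$. With $\Delta=\nabla\Psi(x')-\nabla\Psi(x)$,*

$$\|\Delta\|\le C\delta\big(1+\log(1/\delta)\big),\tag{12}$$

$$\langle\Delta,x'-x\rangle\ge\delta^2\Big(\log\frac1{\max(\|x\|,\delta)}-C\Big),\tag{13}$$

$$\|P_x^\perp[\Delta-\ell(x'-x)]\|\le C\delta,\tag{14}$$

$$\|\Delta-\ell(x'-x)\|\le C\delta\quad\text{if }x'-x\perp T_x.\tag{15}$$

**Proof.** Adding a function with Lipschitz gradient preserves (12)–(15), up to the value of $C$. We first construct a function satisfying these estimates. We then make its gradient tangent by finitely many such additions. A *scale* is a number $s=e^{-k}$, $k=0,1,\dots$

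*Step 1: the strata are flat at most scales.* Let $1\le a\le n$, $y\in X^a\setminus X^{a-1}$ and $d=d_{a-1}(y)$. Define
$$\beta(y,s)=s^{-1}\sup\{\|P_y^\perp(y'-y)\|:\ y'\in X^a\cap B(y,2s)\}.$$
By (11), there is a constant $\kappa\in(0,\frac12)$ such that $\|P_z-P_y\|\le\frac12$ for $z\in X^a\cap B(y,\kappa d)$. We claim that

$$\sum_{s\le\kappa d/7}\beta(y,s)\le C.\tag{16}$$

For such $z$, the map $P_y:T_z\to T_y$ has an inverse of norm at most 2. Hence the points of
$$\Sigma=X^a\cap(y+T_y^\perp)\cap B(y,\kappa d)$$
are isolated in $X^a\cap(y+T_y^\perp)$. By Lemma 5.1(ii), there are at most $C$ of them.

Let $s\le\kappa d/7$ and $y'\in X^a\cap B(y,2s)$. On the manifold $X^a\setminus X^{a-1}$, solve
$$\gamma'=-(P_y|_{T_\gamma})^{-1}P_y(y'-y),\qquad\gamma(0)=y'.$$
The speed is at most $4s$, so the solution exists on $[0,1]$ and stays in $B(y,6s)$. It ends in $\Sigma$. Also $\|P_y^\perp\gamma'\|\le Cs^2/d$ by (11). Therefore
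$$\beta(y,s)\le Cs/d+\sum_{z\in\Sigma,\ \|z-y\|\le6s}\|z-y\|/s.$$
Summing these geometric series over $s$ gives (16).

*Step 2: a function satisfying (12)–(15).* For each scale $s$, take a smooth partition of unity $\{\chi_z\}$ indexed by a grid, with $\operatorname{supp}\chi_z\subset B(z,s/2)$. We obtain all of these by rescaling one periodic partition. For a grid point $z$, let $a$ be the least index with $d_a(z)\le s$, and let $y_z$ be a point of $X^a$ nearest to $z$. Set
$$\Phi_s(x)=\tfrac12\sum_z\chi_z(x)\|P_{y_z}^\perp(x-y_z)\|^2,\qquad\Psi_0=\sum_s\Phi_s.$$
Then $\|D^m\Phi_s\|\le Cs^{2-m}$ for $0\le m\le3$, so $\Psi_0\in C^1$. Using Taylor's formula for $s\ge\delta$ and the gradient bound for $s<\delta$, we get

$$\nabla\Psi_0(x')-\nabla\Psi_0(x)=G(x'-x)+O(\delta),\qquad G=\sum_{s\ge\delta}\nabla^2\Phi_s(x).\tag{17}$$

Fix $A\ge14/\kappa$ so large that distinct points of the finite set $X^0$ are more than $2/A$ apart. Call $s$ *regular of order $a$* at $x$, where $0\le a\le n+1$, if
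$$A\,d_a(x)\le s\le d_{a-1}(x)/A.$$
Every other scale is within a factor $A$ of one of $d_{-1}(x),\dots,d_n(x)$. There are at most $C$ such scales, and they contribute $O(1)$ to $G$.

Let $s$ be regular of order $a$. Let $y$ be a point of $X^a$ nearest to $x$, chosen independently of $s$. Every grid point $z\in B(x,s/2)$ selects the index $a$, and $\|y_z-y\|\le2s$. There are three cases.

- If $a=0$, then $y_z=y$ and $\nabla^2\Phi_s(x)=I$.
- If $a=n+1$, then $\nabla^2\Phi_s(x)=0$ and $P_x^\perp=0$.
- If $1\le a\le n$, then $d_{a-1}(y)\ge d_{a-1}(x)/2$. Put $\varepsilon_s=s/d_{a-1}(x)+\beta(y,s)$. By (11), the affine maps $P_{y_z}^\perp(\cdot-y_z)$ and $P_y^\perp(\cdot-y)$ differ at $x$ by $O(s\varepsilon_s)$, and their derivatives differ by $O(\varepsilon_s)$. Since $\sum_z\chi_z=1$, it follows that $\nabla^2\Phi_s(x)=P_y^\perp+O(\varepsilon_s)$. Moreover, (11) gives $P_y^\perp P_x^\perp=P_x^\perp+O(\varepsilon_s)$.

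By (16), the errors $\varepsilon_s$ have bounded sum. There are $\log(1/\delta)+O(1)$ scales $s\ge\delta$. Since $d_0(x)\le\|x\|$, at least $\log(1/\max(\|x\|,\delta))-C$ of them are regular of order 0. Hence
$$\|G\|\le C\big(1+\log\tfrac1\delta\big),\qquad G\succeq\Big(\log\frac1{\max(\|x\|,\delta)}-C\Big)I,\qquad GP_x^\perp=\log(1/\delta)P_x^\perp+O(1).$$
As $G$ is symmetric, these bounds and (17) give (12)–(15) for $\Psi_0$.

*Step 3: the normal part of the gradient is Lipschitz.* Let $1\le j\le n$. Suppose that $\Psi$ satisfies (12)–(15) and that $\nabla\Psi$ is tangent on $X^{j-1}$. We claim that $q(x)=P_x^\perp\nabla\Psi(x)$ is Lipschitz on $X^j$.

Take distinct $x,x'\in X^j\setminus X^{j-1}$, and write $\delta=\|x-x'\|$ and $d_a=d_a(x)$. For $0\le a<j$, let $y_a$ be a point of $X^a$ nearest to $x$. Then $x-y_a\perp T_{y_a}$. Apply Lemma 5.5 to $x,x',y_0,\dots,y_{j-1}$, and put $u=\nabla\Psi-p$ at these points. The terms involving $\ell$ cancel, so (15) at $y_a$ and (14) at $x'$ give

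$$u(y_a)\in T_{y_a},\qquad\|u(x)-u(y_a)\|\le Cd_a,\qquad\|P_{x'}^\perp[u(x)-u(x')]\|\le C\delta.\tag{18}$$

We construct $C$-Lipschitz tangent fields $\omega_a$ on $X$, for $0\le a<j$, such that $\|u(x)-\omega_a(x)\|\le Cd_a$. Since $u(y_0)=0$, take $\omega_0=0$. If $d_a>d_{a-1}/2$, take $\omega_a=\omega_{a-1}$. Otherwise $d_{a-1}(y_a)\ge d_{a-1}/2>0$, and the vector $u(y_a)-\omega_{a-1}(y_a)\in T_{y_a}$ has norm at most $Cd_{a-1}$. By (L), we can add a $C$-Lipschitz tangent field to $\omega_{a-1}$ so that $\omega_a(y_a)=u(y_a)$. The required bound then follows from (18).

Since $p(x)$ and $\omega_{j-1}(x)$ lie in $T_x$, we have $q(x)=P_x^\perp[u(x)-\omega_{j-1}(x)]$. Thus

$$\|q(x)\|\le Cd_{j-1}(x).\tag{19}$$

Apply (L) once more, at $x$, to the vector $P_x[u(x)-\omega_{j-1}(x)]$. This gives a $C$-Lipschitz tangent field $\omega$ with $u(x)=\omega(x)+q(x)$. By (18),
$$q(x')=P_{x'}^\perp u(x)+O(\delta)=P_{x'}^\perp[\omega(x)-\omega(x')]+q(x)+(P_x-P_{x'})q(x)+O(\delta).$$
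By (11) and (19), the right side is $q(x)+O(\delta)$. Finally, $q=0$ on $X^{j-1}$, so (19) covers pairs with one point in $X^{j-1}$. This proves the claim.

*Step 4: removing the normal part.* Subtract a smooth compactly supported function from $\Psi_0$ to make the gradient vanish on $X^0$. Suppose inductively that $\nabla\Psi$ is tangent on $X^{j-1}$. Partition $X^j\setminus X^{j-1}$ into pieces $S_1,S_2,\dots$ by Lemma 5.1(iii), and suppose that $\nabla\Psi$ is already tangent on $E=X^{j-1}\cup S_1\cup\dots\cup S_{m-1}$.

By Step 3, $q$ is Lipschitz on $X^j$, and it vanishes on $E$. We check that $|\langle q(x),y-x\rangle|\le C\|y-x\|^2$ on $E\cup S_m$. If $x$ or $y$ lies in $E$, this follows from $\|q(x)\|\le C\|x-y\|$. If both lie in $S_m$, join them by a path $\gamma$ as in Lemma 5.1(iii), parametrized by arc length. Since $q(\gamma)\perp\gamma'$ almost everywhere,
$$|\langle q(x),y-x\rangle|=\Big|\int\langle q(x)-q(\gamma),\gamma'\rangle\Big|\le C\|y-x\|^2.$$

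The inequality extends by continuity to the closure of $E\cup S_m$. Take $U$ from Lemma 5.3 on that closure. Then $\Psi-U$ satisfies (12)–(15), and its gradient is tangent on $E\cup S_m$. Finitely many repetitions finish the proof. □

**Proof of Proposition 3.1.** Translate so that $\theta=0$. Put $F_0=0$ and $F_i=\frac12\|r_i\|^2$, so that $\nabla F_i=g_i$ for $i\ge1$. Let $Z_i$ be the graph of $F_i$ over a closed ball about 0, chosen so small that $X=\bigcup_{i=0}^NZ_i$ is subanalytic and has diameter at most 1. Take $\Psi$ from Lemma 5.6 and set
$$V(x)=\Psi(x,0)-\Psi(0,0).$$
For small $R$, (13) gives (6). Since $T_0=\{0\}$, we have $\nabla\Psi(0)=0$, and (14) at the origin gives (8).

It remains to prove (7), which is trivial when $F_i(x)=0$. Suppose that $F=F_i(x)>0$. Each $Z_i$ is a union of strata, so $\nabla\Psi$ is tangent to each graph. Hence, for some $p\in\mathbb R^n$,
$$\nabla\Psi(x,0)=(\nabla V(x),0),\qquad\nabla\Psi(x,F)=\big(p,\langle p,g_i(x)\rangle\big).$$
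For small $R$ we have $F\le\|x\|\le R$. Applying (13) and (12) to these two points gives
$$\langle p,g_i(x)\rangle\ge F\big(\log(1/R)-C\big),\qquad\|p-\nabla V(x)\|\le CF\big(1+\log(1/F)\big).$$
Now $\|g_i(x)\|\le C\sqrt F$, and $\sqrt F\,(1+\log(1/F))$ is bounded. Therefore $\langle\nabla V(x),g_i(x)\rangle\ge F(\log(1/R)-C)$. This is at least $2F$ when $R$ is small. □

**Proof of Theorems 3.1 and 4.1.** A fixed strongly connected digraph satisfies Assumption 6, so it suffices to prove Theorem 4.1. Take $\theta=0$. By (8),
$$V(x)=\tfrac12\|x\|^2\log(1/\|x\|)+O(\|x\|^2).$$
Put $C_0=4C_1+2$. Choose $\rho_0\le\min(R/2,1/4)$ so small that $C_0\le\frac12\log(1/\rho_0)$, that 0 is the only common zero of the $r_i$ in $B(0,2\rho_0)$, and that for all $\rho\le\rho_0$,
$$V_-:=\max_{\|x\|\le1.1\rho}V(x)<V_+:=\min_{1.9\rho\le\|x\|\le2\rho}V(x).$$
These choices involve only $\theta$ and the measurement functions. From now on, constants may also depend on $\rho,N,\bar a,\tau,\mu$.

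Let $\nu$ be a unit outer normal to $\Theta$ at a point $x\in B(0,2\rho)$. By (5), $\langle x,\nu\rangle\ge C_0\rho/\log(1/\rho)$. Also $\log(1/\|x\|)\ge\frac12\log(1/\rho)$. So (8) gives

$$\langle\nabla V(x),\nu\rangle\ge C_0\rho/2-2C_1\rho=\rho.\tag{20}$$

*Step 1: mixing.* We consider only times from which on $c(k)\le\min\{1,1/(2N\bar a)\}$. The matrices $A(k)=I-c(k)\mathcal L(k)$ are then stochastic. Put $\Gamma(k,l)=A(k-1)\cdots A(l)$. We claim that there is $\eta>0$ such that all entries of $\Gamma(k,l)$ are at least $\eta$ when $t(k)-t(l)\ge N(\tau+1)$.

Follow one column through consecutive windows of $t$-length between $\tau$ and $\tau+1$. Within a window, each entry keeps at least the fraction $\vartheta=e^{-2N\bar a(\tau+1)}$ of any earlier value. Suppose that the entries in a nonempty proper set $S$ start the window at least $b$. By (9), some entry outside $S$ ends it at least $\vartheta^2b\mu/N$. After $N-1$ windows all entries are bounded below, and the smallest entry never decreases. This proves the claim.

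For a starting time $k_0$, let $k_1$ be the first time with $t(k_1)\ge t(k_0)+\tau$. Let $k_2$ be the first time with $t(k_2)\ge t(k_1)+N(\tau+1)$.

*Step 2: decrease over a window.* Write (2) as $x_i(k+1)=\mathcal P_\Theta[x_i(k)+c(k)(b_i(k)+\xi_i(k))]$, where
$$b_i=\sum_ja_{ij}(x_j-x_i)-g_i(x_i),\qquad\xi_i=\sum_ja_{ij}w_{ji}+H_{i,x_i}^Tv_i.$$
Call $k$ *inside* if all $x_i(k)\in B(0,2\rho)$. Put
$$M(k)=\max_iV(x_i(k)),\qquad D_i=\|r_i(x_i)\|^2+\tfrac12\sum_ja_{ij}\|x_j-x_i\|^2.$$
At inside times, (6) and (7) give

$$\langle\nabla V(x_i),b_i\rangle\le\sum_ja_{ij}\big(V(x_j)-V(x_i)\big)-D_i.\tag{21}$$

For each $\varepsilon\in\{\rho,\rho/2,\rho/3,\dots\}$, choose a smooth compactly supported $V_\varepsilon$ within $\varepsilon$ of $V$ in $C^1(B(0,2\rho))$. By Assumptions 4 and 5 and martingale convergence, the following series, summed over inside times, converge almost surely:
$$\sum c\,\xi_i,\qquad\sum c\langle x_i,\xi_i\rangle,\qquad\sum c\langle\nabla V_\varepsilon(x_i),\xi_i\rangle,\qquad\sum c^2(1+\|\xi_i\|^2).$$
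Let $E_\varepsilon(k_0)$ be the supremum of the norms of their sums over intervals of times $\ge k_0$. With sufficiently large constants, put
$$e(k_0)=\inf_\varepsilon\big(C\varepsilon+C_\varepsilon E_\varepsilon(k_0)\big).$$
Then $e(k_0)$ decreases to 0 almost surely. Also $\|x_i(k+1)-x_i(k)\|^2\le e(k_0)$ for inside $k\ge k_0$.

Suppose that $k$ and $k+1$ are inside. The projection subtracts an outer normal at $x_i(k+1)$, of norm at most $c\|b_i+\xi_i\|$. By (20), this normal has nonnegative inner product with $\nabla V_\varepsilon(x_i(k+1))$. Taylor's formula and (21) therefore give, for $u_i(k)=V_\varepsilon(x_i(k))$,
$$u_i(k+1)\le[A(k)u(k)]_i-cD_i+C\varepsilon c+c\langle\nabla V_\varepsilon(x_i),\xi_i\rangle+C_\varepsilon c^2(1+\|\xi_i\|^2).$$
Iterate from $k_0$ to $k\le k_2$. The total variation of $l\mapsto\Gamma(k,l)$ on this window is at most $C$. By summation by parts, the last two terms thus contribute at most $C_\varepsilon E_\varepsilon(k_0)$. Provided all times involved are inside, we obtain

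$$M(k)\le M(k_0)+e(k_0),\qquad M(k_2)\le M(k_0)+e(k_0)-\eta\mathcal D,\tag{22}$$

where $\mathcal D=\sum_{l=k_0}^{k_1-1}c(l)\sum_iD_i(l)$.

*Step 3: observability.* We claim that for each $\lambda>0$ there is $\gamma>0$ such that, if $k_0,\dots,k_1$ are inside,

$$M(k_0)\ge\lambda\ \text{ and }\ e(k_0)\le\gamma\quad\Longrightarrow\quad\mathcal D\ge\gamma.\tag{23}$$

Since the projection is nonexpansive,
$$\|x_i(k+1)-x_i(k_0)\|^2\le\|x_i(k)-x_i(k_0)\|^2+2c\langle x_i(k)-x_i(k_0),b_i+\xi_i\rangle+c^2\|b_i+\xi_i\|^2.$$
Sum this, and use $\|b_i\|\le C\sqrt{D_i}$ and the Cauchy–Schwarz inequality. For $k_0\le k\le k_1$ we get
$$\|x_i(k)-x_i(k_0)\|^2\le C\sqrt{\mathcal D}+e(k_0).$$

By (9), the links with $\sum_{k_0\le k<k_1}c(k)a_{ij}(k)\ge\mu/N^2$ form a strongly connected graph. On each such link, $\|x_i-x_j\|^2\le2N^2\mathcal D/\mu$ at some time in the window. Likewise, each agent has $\|r_i(x_i)\|^2\le\mathcal D/\tau$ at some time in the window. So if $\mathcal D$ and $e(k_0)$ are small, all $x_i(k_0)$ are close to $x_1(k_0)$ and all $r_i(x_1(k_0))$ are small. The only common zero in the compact ball $B(0,2\rho)$ is 0, so $M(k_0)$ is then small. This proves (23).

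*Step 4: convergence.* Call $k_0$ *good* if it is inside and $M(k_0)\le V_-$. Fix $0<\lambda\le V_-/2$ and the corresponding $\gamma$. Suppose that $k_0$ is good and

$$e(k_0)<\min\{\gamma,\ \eta\gamma/2,\ \lambda,\ V_+-V_-,\ \rho^2/100\}.\tag{24}$$

If $k_0,\dots,k$ are inside and $k<k_2$, then $M(k)<V_+$ by (22). Thus all $\|x_i(k)\|<1.9\rho$, and $k+1$ is inside. By induction the whole window is inside.

By (22) and (23), we have $M(k_2)\le M(k_0)-\eta\gamma/2$ if $M(k_0)\ge\lambda$, and $M(k_2)\le2\lambda$ otherwise. Hence $k_2$ is good, and it satisfies (24). Repeating the argument shows that all later times are inside, that infinitely many are good, and that $\limsup M(k)\le3\lambda$.

If there are infinitely many good times, then almost surely this applies for arbitrarily small $\lambda$. Since $V(x)\ge\frac12\|x\|^2$ on $B(0,2\rho)$, all estimates converge to 0. The event in (a) provides infinitely many good times, which proves (a). In (b) this event is certain, and bounded convergence gives convergence in mean square.

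In (c), time 0 is good, and Step 1 applies from time 0 if $\delta$ is small. Take $\lambda=V_-/2$, and fix $\varepsilon$ so that $C\varepsilon$ is less than half the right side of (24). Doob's inequality gives $\mathbb E[E_\varepsilon(0)]\le C_{\varepsilon,\sigma}(\sqrt\delta+\delta)$. For small $\delta$, (24) therefore holds at $k_0=0$ with probability at least $1-\alpha$. On that event there are infinitely many good times, and convergence follows. □

**Proof of Theorem 4.2.** Let $\tilde x(k)$ stack the errors $x_i(k)-\theta$, and let $\xi(k)$ stack the $\xi_i(k)$. Nonexpansiveness of the projection and (4) give
$$\|\tilde x(k+1)\|^2\le\|\tilde x\|^2-2c\,\tilde x^T(\widehat{\mathcal L}(k)\otimes I_n+\mathcal W)\tilde x+2c\langle\tilde x,\xi\rangle+Cc^2(\|\tilde x\|^2+\|\xi\|^2),$$
with the right side evaluated at time $k$. Since $x_i(k)\in\Theta$, we also have $\|\tilde x(k+1)-\tilde x(k)\|\le Cc(\|\tilde x\|+\|\xi\|)$.

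Put $Y_m=\|\tilde x(mh)\|^2$. Let $b_m$ and $Z_m$ be the sums of $c^2(k)$ and of $\|\xi(k)\|^2$ over $mh\le k<(m+1)h$. Within this block,

$$\|\tilde x(k)-\tilde x(mh)\|^2\le Cb_m(Y_m+Z_m).\tag{25}$$

Replacing $\tilde x(k)$ by $\tilde x(mh)$ in the quadratic terms thus costs at most $Cb_m(Y_m+Z_m)$. Writing $\mathbb E_m$ for expectation given $\mathcal F(mh-1)$, we obtain
$$\mathbb E_mY_{m+1}\le e^{Cb_m-2\lambda_m}Y_m+Cb_m\mathbb E_mZ_m.$$

Let $S_m=\sum_{l<m}\lambda_l$, $\bar S_m=\max_{l\le m}S_l$ and $U_m=e^{2(S_m-\bar S_m)}Y_m$. By (10), $Y_m\le CU_m$ and $\bar S_m\to\infty$. Moreover,
$$\mathbb E_mU_{m+1}\le e^{Cb_m}U_m-\big(1-e^{-2(\bar S_{m+1}-\bar S_m)}\big)U_m+Cb_m\mathbb E_mZ_m.$$
The coefficients in parentheses are nonnegative and have infinite sum, while $\sum b_m(1+\mathbb EZ_m)<\infty$. Lemma 5.4, applied to $U_m$ and to $\mathbb EU_m$, gives $Y_m\to0$ almost surely and in mean. Since $b_mZ_m\to0$ in both senses, (25) finishes the proof. □

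**Remark 6.** The logarithm in (8) is what accommodates tangencies. A gradient tangent to both $x_2=0$ and $x_2=x_1^m$ must expand the gap between them $m$ times as fast as it expands $x_1$. The rate $\log(1/\text{distance})$ does this for every $m$ at once. It also tends to infinity near $\theta$, so the bounded corrections in Step 4 of Lemma 5.6 cannot destroy convexity.

## 6. Examples

In each example $\theta=0$, there are two agents, $a_{12}=1$, and the noises vanish, as Assumption 4 permits. The information matrix is nonsingular and $\theta$ is the only common zero.

**Example 2 (Assumption 2 cannot be replaced by smoothness).** Let $n=1$ and $f_1(x)=x$. Suppose that $f_2(t)f_2'(t)<0$ at some $t>0$ in $\Theta$. With $a_{21}=-2f_2(t)f_2'(t)/t$, the state $x_1=t/2$, $x_2=t$ is a fixed point of (2). For the $C^\infty$ function $f_2(x)=e^{-1/x^2}\sin(1/x)$, such points $t$ accumulate at 0. Hence no radius works for all graphs.

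**Example 3 (the set $\Theta$ in (b) cannot be arbitrarily large).** The same construction with the analytic function $f_2(x)=\sin x$ gives a fixed point for every $t\in(\pi/2,\pi)$ in $\Theta$.

**Example 4 (condition (5) cannot be omitted).** Let $n=2$, $f_1(u,u')=u$ and $f_2(u,u')=u'-u^2$. For $0<t<1$ take
$$\Theta=B(0,2t)\cap\{tu-u'\le t^2/8\},\qquad a_{21}=t^2/12.$$
Place the agents at $x_1=(3t/8,\,5t^2/8)$ and $x_2=(3t/4,\,5t^2/8)$. The drift of agent 1 is zero. The drift of agent 2 is $(t^2/16)(t,-1)$, which is an outer normal to $\Theta$ at $x_2$. So this state is a fixed point, although $\Theta$ is arbitrarily small and contains $\theta$ in its interior.

## 7. Conclusions

For $C^1$ subanalytic measurement functions, local identifiability is necessary and sufficient for local convergence of algorithm (2) on uniformly jointly strongly connected digraphs with bounded weights. One region of convergence serves all such networks, because the sensors always share a convex Lyapunov function near the parameter. For constraint sets of any size, monotonicity and the windowed condition (10) suffice under the boundedness assumptions of Theorem 4.2. We have not obtained an explicit value of $\rho_0$, the weakest form of (5), or convergence rates when the information matrix is singular.
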